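# Limits of Boosted Frank-Wolfe: Jamming without the Revert Step and Tight Rates with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosted Frank-Wolfe spends several linear minimizations per gradient to find a direction close to the negative gradient. Its unconditional guarantees rely on reverting to a plain Frank-Wolfe step whenever the step size reaches one. This safeguard is absent from the original algorithm and is rarely triggered in experiments. We show that it cannot be dropped. Without it, the method can fail to minimize a linear function over a polytope with five vertices in $\mathbb R^3$. This happens for all step sizes in $[0,1]$, all budgets of at least three rounds and all tolerances up to $1/30$, and it persists under small gradient errors. We then identify the polytopes on which failure is possible. With at least three rounds and any of the three standard step size strategies, the method without the safeguard minimizes every smooth convex function, from every starting point and for every tolerance, if and only if no three vertices form an obtuse angle. Finally, with the safeguard and the open-loop step size of Nandhan, Khademi and Silveti-Falls, we prove an $\Omega(LD^2/T)$ lower bound for convex problems in dimension $T+2$. It holds for every nonincreasing step decay that at most halves at each iteration, and for every subroutine whose output is at least as well aligned as the Frank-Wolfe direction.

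## 1 Introduction

The Frank-Wolfe (FW) algorithm [6] minimizes a smooth function over a compact convex set using gradients and a linear minimization oracle (LMO). Its directions point to extreme points and can be almost orthogonal to the gradient. Combettes and Pokutta [3] introduced boosted Frank-Wolfe (BFW) to correct this. It runs up to $K$ rounds of a matching pursuit and stops when the alignment with the negative gradient improves by less than a tolerance $\delta$. Nandhan, Khademi and Silveti-Falls [14] recently gave BFW an open-loop step size and extended its analysis to nonconvex and stochastic problems.

The worst-case rates in both papers are those of FW, and both papers obtain them through the same device. When the step size along the boosted direction reaches $1$, that direction is discarded and a plain FW step is taken. We call this the *revert step*, and we call the method without it *pure BFW*. Pure BFW is the main algorithm of [3], where the revert step is added only to obtain an explicit rate. The experiments in [14] almost never trigger it.

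This suggests two ways to improve the theory. One could remove the revert step, or one could prove that better alignment gives a better rate. We show that both are impossible in general, and we determine the polytopes on which the first is possible.

**Contributions.** There are three.

*Jamming:* Pure BFW can stall far from the optimum of a linear function, although the first LMO call of every iteration returns the minimizer. One polytope with five vertices defeats all $K\ge3$, all $\delta\le1/30$ and all step sizes in $[0,1]$, with exact or slightly inexact gradients (Theorem 4.8). This range contains the default parameters of [3] and those used for logistic regression in [14]. For each $\delta<1$, a planar convex set defeats all $K\ge2$ under the standard step sizes (Theorem 4.4).

*Characterization:* On every polytope with an obtuse angle, pure BFW with $K\ge3$ and small $\delta$ jams for some strongly convex objective and some starting point (Theorem 4.1). On every other polytope it converges for convex objectives under the standard step sizes, and asymptotically satisfies the FW bound $2LD^2/t$ (Theorem 4.2). Simplices, $\ell_1$ balls and all $0/1$ polytopes are of the second kind, so benchmarks on these sets cannot reveal the failure.

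*Tightness:* With the revert step and exact gradients, the orders $1/t$ for convex function values and $1/\sqrt t$ for the FW gap in [14] are attained for the step decays used there. This remains true if the pursuit is replaced by any subroutine that is at least as well aligned as FW, whatever its cost (Theorem 4.6). The instance depends on the horizon.

**Related work.** Jamming is a classical defect of feasible-direction methods, and Wolfe [17] gave the standard example for a gradient method under constraints. FW does not jam: its values converge on smooth convex problems, even though its iterates need not [1]. Mortagy, Gupta and Pokutta [13] combine steepest feasible directions with FW steps. Rinaldi and Zeffiro [15] study the short steps of FW variants and note that the analysis of [3] gives no better worst-case rate than FW. We know of no earlier example in which pure BFW fails. Our examples contradict no theorem of [3], whose bounds for pure BFW depend on the trajectory.

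The $\Omega(1/t)$ barrier for FW goes back to Canon and Cullum [2], and its oracle form is due to Jaggi [9] and Lan [10]. Recent work treats strongly convex sets [7, 8]. These bounds either concern plain FW or count LMO calls. With $K$ calls per iteration, [9, 10] give only $\Omega(LD^2/(KT))$. Counting gradients cannot close the gap, since conditional gradient sliding [11] reaches $\mathcal O(LD^2/T^2)$ with $T$ gradients. Theorem 4.6 removes the factor $K$. Its proof uses smooth convex interpolation [16] and the slow linear drift familiar from worst cases of gradient descent [5].

Point sets without obtuse angles were studied by Danzer and Grünbaum [4], who showed that they have at most $2^n$ points in $\mathbb R^n$.

## 2 Preliminaries

We study the problem
$$\min_{x\in\mathcal C}f(x),\tag{P}$$
where $\mathcal C\subset\mathbb R^n$ is compact and convex, with Euclidean diameter $D>0$. The oracle $\operatorname{lmo}(g)$ returns an extreme point of $\mathcal C$ that minimizes $\langle g,\cdot\rangle$. All ties in this paper may be broken arbitrarily. Stationarity is measured by
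$$\operatorname{Gap}(x)=\max_{s\in\mathcal C}\langle\nabla f(x),x-s\rangle .$$

**Assumptions.** The first two assumptions are those of [14]. The third is the geometric condition in our characterization.

**Assumption 1** ($L$-Smoothness). The gradient $\nabla f$ is $L$-Lipschitz on $\mathcal C$, with $L>0$.

**Assumption 2** (Quasar-Convexity). There are $\rho\in\,]0,1]$ and a minimizer $x^\star$ such that $\langle\nabla f(y),y-x^\star\rangle\ge\rho\,(f(y)-f(x^\star))$ for all $y\in\mathcal C$.

**Assumption 3** (Non-Obtuse Polytope). The set $\mathcal C$ is a polytope, and $\langle z-v,z'-v\rangle\ge0$ for all vertices $v,z,z'$.

Every $0/1$ polytope is non-obtuse, because each coordinate contributes a nonnegative product. The $\ell_1$ ball is also non-obtuse: for $v=e_1$ and vertices $z,z'\ne v$, the inner product is $1+\langle z,z'\rangle-z_1-z_1'\ge0$. A polytope that violates Assumption 3 is called *obtuse*.

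**Notation.** We write $f^\star$ for the optimal value and $F_t=f(x^t)-f^\star$. The gradient estimate at $x^t$ is $m^t$, its error is $\Delta^t=m^t-\nabla f(x^t)$, and $b^t=-m^t$. The vertex set of a polytope is $V$. For $d\ne0$, the orthogonal projection onto $d^\perp$ is $P_d$. For $b,d\neq0$ we set
$$\operatorname{align}(b,d)=\frac{\langle b,d\rangle}{\|b\|\,\|d\|},\qquad \operatorname{align}(b,0)=-1 .$$

## 3 Methods

### 3.1 The Boosting Procedure

The following procedure is that of [3, 14], and it builds on non-negative matching pursuit [12]. Its parameters are $K\in\{1,2,\dots,\infty\}$ and $\delta\in\,]0,1]$.

> **Algorithm Boost$(x,b)$.** Set $\psi^0=0$. For $k=0,1,\dots$, while $k<K$:
>
> 1. Set $r^k=b-\psi^k$ and $v^k=\operatorname{lmo}(-r^k)$.
> 2. If $\psi^k=0$, set $u^k=v^k-x$. Otherwise, let $u^k$ be whichever of $v^k-x$ and the *away direction* $-\psi^k/\|\psi^k\|$ has the larger inner product with $r^k$. Stop if $u^k=0$.
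> 3. Set $\lambda_k=\langle r^k,u^k\rangle/\|u^k\|^2$ and $\phi^k=\psi^k+\lambda_ku^k$.
> 4. If $\operatorname{align}(b,\phi^k)\ge\operatorname{align}(b,\psi^k)+\delta$, *accept* the round and set $\psi^{k+1}=\phi^k$. Otherwise stop.
>
> If $\kappa\ge1$ rounds were accepted, return $\tilde d=\psi^\kappa/\Lambda$, where $\Lambda=\sum_{k<\kappa}\lambda_k$. Otherwise, or if $b=0$, return $0$.

The published versions update $\Lambda$ differently after an accepted away round. Lemma B.1 shows that no such round is ever accepted. Multiplying $b$ by a positive number does not change the output.

We write $\tilde d^t=\operatorname{Boost}(x^t,b^t)$. The point $v^0$ of this call is the FW vertex, denoted by $s^t$.

### 3.2 Step Size Strategies

*Pure BFW* is the iteration
$$x^{t+1}=x^t+\gamma_t\tilde d^t,\qquad\gamma_t\in[0,1].$$
For $\tilde d^t\neq0$, the standard strategies are the line search and short step of [3] and the open-loop step of [14]:
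$$\gamma_t\in\operatorname*{argmin}_{\gamma\in[0,1]}f(x^t+\gamma\tilde d^t),\tag{LS}$$
$$\gamma_t=\min\Big\{\frac{\langle b^t,\tilde d^t\rangle}{L\|\tilde d^t\|^2},1\Big\},\tag{SS}$$
$$\gamma_t=\min\Big\{\eta_t\frac{\|s^t-x^t\|}{\|\tilde d^t\|},1\Big\}.\tag{OL}$$
We call a step decay $\eta_t\in\,]0,1]$ *regular* if $\eta_t\to0$, $\sum_t\eta_t=\infty$ and $\eta_{t+1}/\eta_t\to1$. Both $2/(t+2)$ and $1/\sqrt{t+1}$ are regular.

*BFW with the revert step* is the algorithm of [14]. It uses (OL), except that it sets $x^{t+1}=x^t+\eta_t(s^t-x^t)$ whenever $\gamma_t=1$ or $\tilde d^t=0$. Its analysis uses only two properties of Boost:
$$x^t+\tilde d^t\in\mathcal C,\qquad\operatorname{align}(b^t,\tilde d^t)\ge\operatorname{align}(b^t,s^t-x^t).\tag{1}$$
An *aligned direction rule* is any way of choosing $\tilde d^t$ subject to (1). It may use the whole history and complete knowledge of $f$ and $\mathcal C$.

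## 4 Analysis

We treat exact gradients first and inexact gradients afterwards. The proofs are in Appendix B.

### 4.1 Deterministic Setting

Here $m^t=\nabla f(x^t)$. The first result says that a single obtuse angle is enough to cause jamming.

**Theorem 4.1** (Jamming on Obtuse Polytopes). *Let $\mathcal C$ be an obtuse polytope. There exist a strongly convex $C^\infty$ function $f$ with Lipschitz gradient on $\mathbb R^n$, a point $x^0\in\mathcal C$, and $\delta_0,c>0$ with the following property. For all $K\ge3$, all $\delta\le\delta_0$ and all step sizes $\gamma_t\in[0,1]$, pure BFW satisfies $F_t\ge c$ for every $t$.*

The second result is the converse.

**Theorem 4.2** (Convergence on Non-Obtuse Polytopes). *Let $\mathcal C$ be a polytope, and suppose that Assumption 3 holds or that $K\le2$. Let $f$ satisfy Assumption 1. Run pure BFW from any $x^0\in\mathcal C$ with any $\delta\in\,]0,1]$, using (LS), (SS), or (OL) with a regular decay. Then:*

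1. *$\liminf_t\operatorname{Gap}(x^t)=0$.*
2. *Under Assumption 2, $F_t\to0$.*
3. *If $f$ is convex, and $\eta_t=2/(t+2)$ in the case of (OL), then $\limsup_t\,tF_t\le2LD^2$.*

**Remark 4.3.** Fix $K\ge3$ and one of the strategies in Theorem 4.2. By the two theorems, pure BFW minimizes every smooth convex function over a polytope, from every starting point and for every $\delta$, if and only if the polytope is non-obtuse. For example, this holds on the $\ell_1$ ball and fails on every weighted $\ell_1$ ball with unequal weights. Indeed, $\langle c_2e_2-c_1e_1,-c_2e_2-c_1e_1\rangle<0$ when $0<c_1<c_2$.

Beyond polytopes, two rounds are enough to jam, even when the alignment is perfect.

**Theorem 4.4** (Jamming with Two Rounds). *For each $\delta\in\,]0,1[$ there exist a compact convex set $\mathcal C\subset\mathbb R^2$, an extreme point $x^0$ and a linear $f$ with the following property. Run pure BFW with any $K\ge2$, using (LS), (SS) with $L\le1$, or (OL) with $\eta_t\ge64^{-t}$. Then, for every $t$,*
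$$\operatorname{align}(-\nabla f(x^t),\tilde d^t)=1\qquad\text{and}\qquad F_t>F_0/2>0 .$$

**Remark 4.5.** For $\delta<1$, the only budget that makes pure BFW converge on all compact convex sets is therefore $K=1$, which is FW itself.

The revert step restores convergence. The next result limits what boosting can then gain.

**Theorem 4.6** (Lower Bound for Every Aligned Direction Rule). *Let $T\ge1$, and let $\eta_0,\dots,\eta_{T-1}\in\,]0,1]$ satisfy $\eta_t/2\le\eta_{t+1}\le\eta_t$. There exist a polytope $\mathcal C\subset\mathbb R^{T+2}$ with $D\le3$, a vertex $x^0$, and a convex $f$ with $L=4$ and $F_0\le1$ with the following property. With any aligned direction rule, BFW with the revert step satisfies*
$$\min_{0\le t\le T}F_t\ \ge\ \frac1{48T}\ \ge\ \frac{LD^2}{1728\,T}.$$
*If moreover $\eta_{T-1}>1/(6T)$, then $x^0,\dots,x^T$ are the iterates of FW, and $\operatorname{Gap}(x^t)\ge\eta_t$ for all $t<T$.*

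**Remark 4.7.** For convex $f$ and $\eta_t=2/(t+2)$, Theorem 4.1 of [14] gives $F_t\le\max\{F_0,2LD^2\}/(t+1)$. Theorem 4.6 matches this up to an absolute constant. For $\eta_t=1/\sqrt{t+1}$, it gives
$$\min_{t<T}\operatorname{Gap}(x^t)\ge\frac{F_0+LD^2}{37\sqrt T},$$
which is within a factor $37$ of the bound stated in Theorem 4.3 of [14]. Neither constant depends on $K$ or $\delta$.

### 4.2 Stochastic Setting

The example behind Theorem 4.1 keeps the iterates on a segment, so one might hope that noise or a start at a vertex would free them. The next result rules this out in general. It holds along every realization, and it includes exact gradients.

**Theorem 4.8** (Stable Jamming on a Linear Function). *Let $f(x)=-5x_1-50x_2-5x_3$, and let $\mathcal C$ be the convex hull of*
$$(0,0,0),\quad(5,0,0),\quad(-4,-3,0),\quad(5,-2,19),\quad x^0=-\varepsilon\,(1,2,\varepsilon).$$
*For every sufficiently small $\varepsilon>0$, the following holds. For all $K\ge3$, all $\delta\le1/30$, all $\gamma_t\in[0,1]$ and all estimates with $\|\Delta^t\|\le\varepsilon$, pure BFW satisfies $F_0\le26$ and $F_t>25$ for every $t$. Moreover, $s^t$ is the minimizer $(5,0,0)$ at every iteration.*

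**Remark 4.9.** The starting point is $\operatorname{lmo}(e_3)$, so it is admissible in [14]. In [3] it must have the form $\operatorname{lmo}(\nabla f(y))$ with $y\in\mathcal C$. To arrange this, add $M\max\{x_3,0\}^2$ to $f$ with $M$ large, and take $y=(5,-2,19)$. All iterates in the proof satisfy $x_3\le0$, so neither the trajectory nor $f^\star$ changes.

The positive result also extends to inexact gradients.

**Theorem 4.10** (Convergence with Vanishing Errors). *For (OL) with a regular decay, conclusions 1 and 2 of Theorem 4.2 hold along every realization with $\Delta^t\to0$.*

**Remark 4.11.** When its bias constant is zero, the estimator assumption of [14] gives $\rho_1,\rho_2\in\,]0,1]$ and $c\geq0$ such that
$$\mathbb E\|\Delta^t\|^2\le(1-\rho_1)\mathbb E\|\Delta^{t-1}\|^2+c\,(\mathbb E\sigma_{t-1}^2+\eta_{t-1}^2),\qquad\mathbb E\sigma_t^2\le(1-\rho_2)\mathbb E\sigma_{t-1}^2+c\,\eta_{t-1}^2 .$$
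Suppose that the initial moments are finite and that $\sum_t\eta_t^2<\infty$. Summing these inequalities gives $\sum_t\mathbb E\|\Delta^t\|^2<\infty$, so Theorem 4.10 applies almost surely.

# Appendices

Appendix A explains the mechanism and the scope of the results. Appendix B contains the proofs.

## A Additional Discussions

### A.1 Why Does Boosting Jam?

Suppose that $x$ is at distance $h$ from a vertex $v$ and that some round selects $v$. The coefficient of this round can be of order $1/h$. After division by $\Lambda$, the direction $\tilde d$ then has length $\mathcal O(h)$, however large the FW gap is. The acceptance test does not notice, because it measures only angles.

For the iterates to converge to $v$, the direction $v-x$ must in the limit be as well aligned as the worst of the remaining boosted directions, since it is their sum. At a non-obtuse vertex, the pursuit finds a strictly better direction than $v-x$, so this cannot happen. At an obtuse vertex, the pursuit can return a direction exactly parallel to $v-x$.

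### A.2 Scope

The rate in Theorem 4.2 is asymptotic, and we do not bound the time after which it applies. The starting point in Theorem 4.1 is not a vertex, whereas Theorems 4.4 and 4.8 start at extreme points. Theorem 4.6 does not address the dependence on $\rho$ or on the estimator constants in [14].

## B Proofs of Main Results

We begin with the properties of Boost. After an accepted round $k$, the residual $r^{k+1}=b-\psi^{k+1}$ equals $P_{u^k}r^k$. In particular, both $v^0-x$ and the away direction of round $1$ are orthogonal to $r^1$.

**Lemma B.1** (Properties of Boost). *Let $x\in\mathcal C$ and $G:=\max_{s\in\mathcal C}\langle b,s-x\rangle>0$. Set $\bar\kappa=1+1/\delta$.*

*(a) We have $1\le\kappa\le\bar\kappa$. A round $k\ge1$ with $\phi^k\in\mathbb R\psi^k$ is rejected. Every accepted round has $u^k=v^k-x\neq0$ and $\lambda_k>0$. Hence $x+\tilde d=\sum_{k<\kappa}\lambda_kv^k/\Lambda\in\mathcal C$.*

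*(b) $\operatorname{align}(b,\tilde d)\ge\operatorname{align}(b,v^0-x)\ge G/(\|b\|D)$.*

*(c) $\langle b,\psi^k\rangle\ge G^2/(2D^2)$ for $1\le k\le\kappa$.*

*(d) If $\hat v$ is a point of $\{v^0,\dots,v^{\kappa-1}\}$ nearest to $x$, then*
$$\langle b,\tilde d\rangle\ge\frac1{2\bar\kappa}\max\Big\{\frac{G\,\|\hat v-x\|}{D},\ \langle b,\hat v-x\rangle\Big\}.$$

Parts (a) and (b) are essentially Proposition 3.1 of [3].

*Proof.* Round $0$ raises the alignment from $-1$ to a positive value, so it is accepted. Each later accepted round adds at least $\delta$, which gives $\kappa\le\bar\kappa$. No multiple of a positively aligned vector is better aligned than that vector. This excludes away rounds and rounds with $\lambda_k=0$. Also $\langle r^k,v^k-x\rangle\ge0$, because $x\in\mathcal C$. This proves (a) and (b).

Put $S_k=\sum_{i<k}\lambda_i^2\|u^i\|^2$, so that $S_k\ge G^2/D^2$ for $k\ge1$. By Pythagoras,
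$$S_k=\|b\|^2-\|b-\psi^k\|^2\le2\langle b,\psi^k\rangle ,$$
which gives (c).

Let $h=\|\hat v-x\|$. Then $\Lambda h\le\sum_{k<\kappa}\lambda_k\|u^k\|\le\sqrt{\kappa S_\kappa}$, and so
$$\langle b,\tilde d\rangle\ge\frac{S_\kappa}{2\Lambda}\ge\frac{h\sqrt{\kappa S_\kappa}}{2\kappa}.$$
The first bound in (d) follows from $\sqrt{S_\kappa}\ge G/D$. For the second, write $\hat v=v^j$. Since $r^{j+1}\perp u^j$, we have $\langle b,u^j\rangle=\langle\psi^{j+1},u^j\rangle\le h\sqrt{\kappa S_\kappa}$. $\square$

**Lemma B.2** (Comparing Alignments). *If $\langle b,\psi\rangle>0$ and $\langle P_\psi b,\phi\rangle<0$, then $\operatorname{align}(b,\phi)<\operatorname{align}(b,\psi)$.*

*Proof.* We have $\langle b,\phi\rangle<\langle b,\psi\rangle\langle\psi,\phi\rangle/\|\psi\|^2\le\langle b,\psi\rangle\|\phi\|/\|\psi\|$. $\square$

### B.1 Obtuse Polytopes

*Proof of Theorem 4.1.* Translate $\mathcal C$ so that an obtuse angle occurs at the vertex $0$. We construct a segment ending at $0$ that pure BFW never leaves.

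**Step 1: two edges and their normals.** Every vertex is a nonnegative combination of the neighbors of $0$. Hence some neighbor $B$ of $0$ has a negative inner product with another vertex, and the set $V^-=\{z\in V:\langle z,B\rangle<0\}$ is nonempty. Since $[0,B]$ is an edge, the set
$$\mathcal N=\{\nu'\in B^\perp:\ \langle\nu',z\rangle<0\text{ for all }z\in V\setminus\{0,B\}\}$$
is nonempty and open in $B^\perp$.

For $z\in V^-$, the linear function $\ell_z(\nu')=\langle\nu',z\rangle/\langle B,z\rangle$ is positive on $\mathcal N$. These functions are pairwise distinct on $B^\perp$. Indeed, if $\ell_z=\ell_{z'}$, then $z/\langle B,z\rangle-z'/\langle B,z'\rangle$ is orthogonal to both $B^\perp$ and $B$, so it vanishes. The vertices $z,z'$ then lie on one ray from $0$ and must coincide.

Choose $\nu'\in\mathcal N$ at which the values $\ell_z(\nu')$ are all different. Scale it so that the smallest value is $1$, and let $A$ be the vertex attaining it. Set $\nu=\nu'-B$. Treating $z\in V^-$ and $z\notin V^-$ separately gives
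$$\langle\nu,A\rangle=0,\qquad\langle\nu,z\rangle<0\quad\text{for all }z\in V\setminus\{0,A\}.\tag{2}$$
Moreover, $\langle\nu,B\rangle=-\|B\|^2$ and $\langle\nu',A\rangle=\langle A,B\rangle<0$. In particular, $A$ and $B$ are linearly independent.

**Step 2: a vector field along a segment.** For $\zeta\in\,]0,1[$ and $h\in[0,1/2]$, put $w=B+\zeta A$ and $x=hw\in\mathcal C$. Define
$$r^1=P_{A-x}\nu,\qquad\mu=-\frac{\langle r^1,w\rangle}{\|w\|^2},\qquad r^2=r^1+\mu w,$$
$$\lambda=\frac{\langle r^2,B-x\rangle}{\|B-x\|^2},\qquad r^3=r^2-\lambda(B-x),\qquad b(h)=r^1+\zeta\lambda(A-x).$$
These are smooth functions of $h$. With $\psi^k=b(h)-r^k$, we have
$$\psi^1=\zeta\lambda(A-x),\qquad\psi^2=\psi^1-\mu w,\qquad\psi^3=-\big(\mu-\lambda+(1+\zeta)\lambda h\big)w .$$

We claim that the following hold at $h=0$ when $\zeta$ is small:

- (i) $0<\lambda<\mu$.
- (ii) $A$ is the unique maximizer of $\langle b,\cdot\rangle$ on $V$, and $B$ is the unique maximizer of $\langle r^2,\cdot\rangle$ on $V$.
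- (iii) $\langle r^1,z-x\rangle<0$ for $z\in V\setminus\{0,A\}$, and $\langle r^3,z-x\rangle<0$ for $z\in V\setminus\{0,B\}$.
- (iv) $\langle r^2,B-x\rangle>-\langle r^2,\psi^2\rangle/\|\psi^2\|$.
- (v) $0<\operatorname{align}(b,\psi^1)<\operatorname{align}(b,\psi^2)<\operatorname{align}(b,\psi^3)$.

At $h=0$ we have $r^1=\nu$. As $\zeta\to0$, we get $\mu\to1$ and $r^2\to\nu'$. Since $r^2\perp w$,
$$\lambda\|B\|^2=\langle r^2,B\rangle=-\zeta\langle r^2,A\rangle=\zeta\,|\langle A,B\rangle|\,(1+o(1)).$$
Thus $\lambda$ is positive and of order $\zeta$. Consequently $r^3\to\nu'$, $b\to\nu$, and $\psi^2,\psi^3\to-B$.

Claims (i)–(iii) now follow from (2), from $\nu'\in\mathcal N$, and from $\langle b,A\rangle=\zeta\lambda\|A\|^2>0$ and $\langle r^2,B\rangle>0$. In (iv), the left side is of order $\zeta$, while the right side is $-\zeta\lambda\langle r^2,A\rangle/\|\psi^2\|=\mathcal O(\zeta^2)$.

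In (v), the first alignment is positive and tends to $0$, while the second tends to $\|B\|/\|\nu\|>0$. The last inequality follows from Lemma B.2, because $\langle b,\psi^3\rangle>0$, $P_{\psi^3}=P_w$, and
$$\langle P_wb,\psi^2\rangle=\zeta\lambda\big(\langle r^2,A\rangle+\zeta\lambda\|P_wA\|^2\big)<0 .$$

Fix such a $\zeta$. By continuity, (i)–(v) hold on an interval $[0,h_0]$ with $h_0>0$. By compactness, the two alignment gains in (v) are at least some $\delta_0>0$ there.

**Step 3: the run of Boost.** Let $0<h\le h_0$, $K\ge3$ and $\delta\le\delta_0$. We follow $\operatorname{Boost}(x,b(h))$.

Round $0$ selects $A$, with $\lambda_0=\zeta\lambda$, and leaves the residual $r^1$.

In round $1$, the vertex $0$ gives $\langle r^1,-x\rangle=h\mu\|w\|^2>0$. The vertex $A$ and the away direction give $0$, and all other vertices give negative values. So this round selects $0$, with $\lambda_1=\mu/h$, and leaves $r^2$.

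Round $2$ selects $B$ by (ii) and (iv), with $\lambda_2=\lambda$, and leaves $r^3$. These three rounds are accepted.

If round $3$ takes place, the oracle returns $0$ or $B$ by (iii). If $u^3=B-x$, then $\lambda_3=0$. Otherwise $u^3$ is parallel to $w$. In both cases $\phi^3\in\mathbb R\psi^3$, so the round is rejected.

It follows that $x+\tilde d=(\lambda/\Lambda)w$. Since $\Lambda>\mu/h$, claim (i) gives $0<\lambda/\Lambda<h$. Hence every step with $\gamma\in[0,1]$ stays on the segment $\{hw:0<h\le h_0\}$.

**Step 4: the objective.** By (i) and (v), $\langle b(h),w\rangle<0$ on $[0,h_0]$. Therefore
$$g(h)=\frac{1+h}{\langle b(h),w\rangle}\,b(h)$$
is a negative multiple of $b(h)$, and $\langle g(h),w\rangle=1+h$. Let $\chi:\mathbb R\to w^\perp$ be a smooth, compactly supported function equal to $P_wg$ on $[0,h_0]$. Fix $R>2\sup\|\chi''\|$. For $h\in\mathbb R$ and $z\perp w$, define
$$f(hw+z)=h+\frac{h^2}2+\frac{\langle\chi(h),z\rangle}{\sqrt{1+R^2\|z\|^2}}+M\|z\|^2 .$$
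Then $\partial_h^2f\ge1/2$. All second derivatives of the third term are bounded independently of $M$. For large $M$, the Hessian of $f$ is therefore bounded and uniformly positive definite.

For $h\in[0,h_0]$, we have $\nabla f(hw)=g(h)$. By Step 3, pure BFW started at $x^0=h_0w$ remains on the segment, where $f>0$. On the other hand, $f(0)=0$ and $\langle\nabla f(0),A\rangle<0$, so $f^\star<0$. The theorem holds with $c=-f^\star$. $\square$

### B.2 Non-Obtuse Polytopes

The main step is to show that full boosted steps cannot converge to a nonstationary point.

**Lemma B.3** (No Jamming). *Let $\mathcal C$ be a polytope, and suppose that Assumption 3 holds or that $K\le2$. Suppose that $x^{t+1}=x^t+\tilde d^t$ for all large $t$, that $x^t\to v$, and that $b^t\to b$. Then $\max_{s\in\mathcal C}\langle b,s-v\rangle=0$.*

*Proof.* Suppose that this maximum is $\bar G>0$. Then $\langle b^t,s^t-x^t\rangle\to\bar G$. Since $\tilde d^t\to0$, Lemma B.1(d) shows that the distance from $x^t$ to the nearest accepted vertex tends to $0$. As $V$ is finite, $v$ is a vertex, and it is selected in an accepted round for all large $t$. In particular, $x^t\ne v$.

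Let $j=j(t)$ be the first such round. We have $j\ge1$ for large $t$, because $\langle b^t,v-x^t\rangle\to0$. Set
$$e^t=\frac{v-x^t}{\|v-x^t\|},\qquad\beta=\liminf_t\operatorname{align}(b,\tilde d^t).$$
Alignments with $b^t$ and with $b$ differ by $o(1)$, uniformly in the direction. So $\beta>0$ by Lemma B.1(b).

For $0<\beta'<\beta$, the set $\{d:\langle b,d\rangle\ge\beta'\|b\|\|d\|\}$ is a closed convex cone. It contains $\tilde d^i$ for all large $i$, and hence it contains $v-x^t=\sum_{i\ge t}\tilde d^i$ for all large $t$. Thus
$$\liminf_t\operatorname{align}(b,e^t)\ge\beta>0.\tag{3}$$

**Case I: $K\le2$.** Then $j=1$, and $x^{t+1}$ lies on the segment $[s^t,v]$. Since $\langle b,s^t-v\rangle\to\bar G>0$, we get $\langle b,v-x^{t+1}\rangle\le0$ for large $t$. This contradicts (3).

**Case II: $\mathcal C$ is non-obtuse.** Pass to a subsequence along which $\operatorname{align}(b,\tilde d^t)\to\beta$ and $e^t\to e$, and along which $j$ and $v^0,\dots,v^{j-1}$ are constant. These vertices differ from $v$, so $\lambda_0,\dots,\lambda_{j-1}$ converge. Hence $\psi^j\to p$ for some $p\in\operatorname{cone}(\mathcal C-v)$.

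Put $r=b-p$ and $\mu=\langle r,e\rangle\ge0$. Then $\psi^{j+1}\to\phi:=p+\mu e$. By Lemma B.1(c), both $p$ and $\phi$ have positive inner product with $b$. The acceptance test and (3) give
$$0<\operatorname{align}(b,p),\qquad\operatorname{align}(b,p)+\delta\le\operatorname{align}(b,\phi)\le\beta\le\operatorname{align}(b,e).\tag{4}$$

We use three facts:

- $P_ep\ne0$. Otherwise $\phi\in\mathbb Rp$, which contradicts (4).
- $\langle r,p\rangle\ge0$. In round $j$ the away direction was not preferred, so $-\langle r^j,\psi^j\rangle/\|\psi^j\|\le\langle r^j,v-x^t\rangle\to0$.
- $\langle e,p\rangle\le0$. Both $-e$ and $p$ lie in the closed cone generated by $V-v$, so Assumption 3 applies.

Now $P_eb=P_er+P_ep$, where $P_er=r-\mu e=b-\phi$. Also,
$$\langle P_er,P_ep\rangle=\langle r,p\rangle-\mu\langle e,p\rangle\ge0 .$$
It follows that $\|P_eb\|>\|b-\phi\|\ge\|P_\phi b\|$. Since $\operatorname{align}(b,d)^2=1-\|P_db\|^2/\|b\|^2$, this contradicts (4). $\square$

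*Proof of Theorems 4.2 and 4.10.* Fix $\epsilon>0$ and put $c=\epsilon/(4D)$. Suppose that $\operatorname{Gap}(x^t)\ge2\epsilon$, and that $t$ is large enough that $\|\Delta^t\|\le2c$. Then $\langle b^t,s^t-x^t\rangle\ge\epsilon$, and Lemma B.1(b) gives
$$\langle\nabla f(x^t),\tilde d^t\rangle\le-2c\,\|\tilde d^t\|.\tag{5}$$
By smoothness, for $\gamma\in[0,1]$ with $\gamma\|\tilde d^t\|\le2c/L$,
$$f(x^t+\gamma\tilde d^t)-f(x^t)\le\gamma\langle\nabla f(x^t),\tilde d^t\rangle+\frac L2\gamma^2\|\tilde d^t\|^2\le-c\,\gamma\|\tilde d^t\|.\tag{6}$$

**Conclusion 1.** Suppose that $\operatorname{Gap}(x^t)\ge2\epsilon$ for all large $t$. We show that $x^t$ converges to some $\bar x$ and that $\gamma_t=1$ eventually. Then $b^t\to-\nabla f(\bar x)$, and Lemma B.3 gives $\operatorname{Gap}(\bar x)=0$. This contradicts the continuity of the gap.

*Case I: (LS) or (SS).* Both strategies achieve at least the best decrease promised by the quadratic bound in (6). So $f$ decreases by at least $c\min\{\|\tilde d^t\|,2c/L\}$ at each late step. Hence $\sum_t\|\tilde d^t\|<\infty$, and $x^t$ converges.

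Once $\|\tilde d^t\|<2c/L$, inequality (5) shows that the short step equals $1$. It also shows that $f$ is strictly decreasing along $[x^t,x^t+\tilde d^t]$, so the line search returns $1$ as well.

*Case II: (OL).* The step length is
$$\ell_t=\min\{\eta_t\|s^t-x^t\|,\ \|\tilde d^t\|\}\le\eta_tD\to0 .$$
By (6), $f(x^{t+1})\le f(x^t)-c\ell_t$ for large $t$. Hence $\sum_t\ell_t<\infty$ and $x^t\to\bar x$. For large $t$, the quantity $H_t=f(x^t)-f(\bar x)$ is nonnegative and is $\mathcal O(\|x^t-\bar x\|)$.

The vectors $b^t$ are bounded, so $\|s^t-x^t\|\ge\epsilon/\|b^t\|$ is bounded away from $0$. For large $t$, every vertex is at least as far from $x^t$ as $\bar x$ is. Lemma B.1(d) therefore bounds $\|\tilde d^t\|$ below by a positive constant times $\|x^t-\bar x\|$. Consequently, there is $c_1\in\,]0,1[$ such that
$$H_{t+1}\le H_t-c_1\min\{\eta_t,H_t\}\qquad\text{for large }t .$$
Since $\sum_t\eta_t=\infty$, we have $H_t\le\eta_t$ infinitely often. Choose such an index $t_1$ so late that $(1-c_1)\eta_t/\eta_{t+1}\le1-c_1/2$ for all $t\ge t_1$. Induction gives
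$$H_t/\eta_t\le(1-c_1/2)^{t-t_1}.$$
Thus $\ell_t\le H_t/c=o(\eta_t)$. The minimum defining $\ell_t$ is eventually attained by $\|\tilde d^t\|$, which means that $\gamma_t=1$.

**Conclusion 2.** Assumption 2 gives $\operatorname{Gap}(x^t)\ge\rho F_t$, so $\liminf_tF_t=0$. For (LS) and (SS), the sequence $F_t$ is nonincreasing, and we are done.

For (OL), fix $\epsilon>0$. By (6), for large $t$ we have $F_{t+1}\le F_t$ whenever $F_t\ge2\epsilon/\rho$. Also $|F_{t+1}-F_t|\to0$. Together with $\liminf_tF_t=0$, this gives $\limsup_tF_t\le2\epsilon/\rho$. As $\epsilon$ is arbitrary, $F_t\to0$.

**Conclusion 3.** If the gap vanishes at some iterate, that iterate is optimal and the method stays there. Otherwise, let $\eta_t=2/(t+2)$, and let $\hat\gamma_t$ be the step size (OL) at the current iterate. Since $\hat\gamma_t\|\tilde d^t\|\le\eta_tD$, all three strategies satisfy
$$F_{t+1}\le F_t-\hat\gamma_t\langle b^t,\tilde d^t\rangle+\tfrac12LD^2\eta_t^2 .$$

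We claim that $\hat\gamma_t\langle b^t,\tilde d^t\rangle\ge\eta_tF_t$ for large $t$. If $\hat\gamma_t<1$, this follows from Lemma B.1(b) and $\operatorname{Gap}(x^t)\ge F_t$.

Suppose that $\hat\gamma_t=1$. Since $F_t\to0$, there is $h_*\in\,]0,D]$ such that all late iterates are at distance at least $h_*$ from every non-optimal vertex. Apply Lemma B.1(d). If $\hat v$ is optimal, convexity gives $\langle b^t,\hat v-x^t\rangle\ge F_t$. Otherwise $\|\hat v-x^t\|\ge h_*$. In both cases
$$\langle b^t,\tilde d^t\rangle\ge\frac{h_*}{2\bar\kappa D}F_t,$$
which is at least $\eta_tF_t$ for large $t$.

The claim gives $(t+1)(t+2)F_{t+1}\le t(t+1)F_t+2LD^2$ for all large $t$. Summing proves the result. $\square$

### B.3 Two Rounds in the Plane

*Proof of Theorem 4.4.* Put $a=(1-\delta)/2$, and define
$$y_0=a,\qquad y_{t+1}=\frac{ay_t^2}{16},\qquad p_t=a+y_t,\qquad\tau_t=\frac{p_t(y_t-y_{t+1})}{1+p_tp_{t+1}} .$$
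Then $p_t\le2a<1$, $y_{t+1}\le y_t/64$, and $ay_t/4\le\tau_t\le y_t$. Let
$$A=(1,a),\qquad x^0=(0,-y_0),\qquad z^t=A-(1+\tau_t)(1,p_{t+1}).$$
Since $z^t\to0$, the set $\mathcal C=\operatorname{conv}\{A,x^0,0,z^0,z^1,\dots\}$ is compact. Let $f(x)=-x_2$, so that $b=(0,1)$. The point $A$ is the only listed point with positive second coordinate, so it is the unique minimizer.

We prove by induction that $x^t=(0,-y_t)$. Round $0$ selects $A$, so $u^0=(1,p_t)$, and the resulting alignment is less than $p_t\le1-\delta$. The residual $r^1$ is a positive multiple of $(-p_t,1)$. Round $1$ therefore maximizes
$$\ell(y)=\langle(-p_t,1),\,y-A\rangle .$$
We have $\ell(A)=\ell(x^t)=0$, $\ell(x^0)\le0$, $\ell(0)=y_t$, and $\ell(z^j)=(1+\tau_j)(y_t-y_{j+1})$. The last value is nonpositive for $j<t$. With $\theta=ay_t\le1/4$,
$$\ell(z^t)\ge y_t\Big(1+\frac\theta4\Big)\Big(1-\frac\theta{16}\Big)\ge y_t\Big(1+\frac\theta8\Big),$$
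while for $j>t$,
$$\ell(z^j)\le y_t(1+y_{t+1})\le y_t\Big(1+\frac\theta{16}\Big).$$
So round $1$ selects $z^t$, and $u^1=z^t-x^t$.

By the choice of $\tau_t$,
$$\langle u^0,u^1\rangle=1+p_t^2-(1+\tau_t)(1+p_tp_{t+1})=0 .$$
Two orthogonal directions span the plane, so $\phi^1=b$. This round is accepted with alignment $1$, and no later round can be accepted.

The point $x^t+\tilde d^t$ lies both on the vertical axis and on the segment $[A,z^t]$. It therefore equals $(0,-y_{t+1})$. Since $\|\tilde d^t\|<64^{-t}$ and $\|s^t-x^t\|\ge1$, each of the stated strategies gives $\gamma_t=1$. This completes the induction, and $F_t=a+y_t>a=F_0/2$.

Finally, $z^t-x^t$ is a positive multiple of $(-p_t,1)$, so $z^t$ lies strictly higher than $x^t$. Hence $x^0$ is the unique lowest point of $\mathcal C$, and it is extreme. $\square$

### B.4 The Lower Bound with the Revert Step

We build an instance on which the FW direction is already the negative gradient, so that (1) leaves no choice.

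We use the interpolation theorem of Taylor, Hendrickx and Glineur [16]. Suppose that finitely many triples $(z^i,g^i,f_i)$ satisfy
$$f_i\ge f_j+\langle g^j,z^i-z^j\rangle+\frac1{2L}\|g^i-g^j\|^2\qquad\text{for all }i,j.\tag{7}$$
Then some convex function with $L$-Lipschitz gradient on the whole space has value $f_i$ and gradient $g^i$ at each $z^i$.

*Proof of Theorem 4.6.* **Step 1: the objective.** Set $\eta_T=\eta_{T-1}$, and let $e_0,\dots,e_T$ be the standard basis of $\mathbb R^{T+1}$. Put $z^t=\eta_te_t$ for $t\le T$. For $t<T$, put $g^t=z^t-z^{t+1}$ and $f_t=\eta_t^2/2$. To these $T$ triples add the triple $(0,0,0)$, with the convention that its $\eta$ is $0$.

For $i\ne j$, we have
$$\langle g^j,z^i-z^j\rangle\le-\eta_j^2,\qquad\|g^i-g^j\|^2\le2\|g^i\|^2+2\|g^j\|^2\le4(\eta_i^2+\eta_j^2).$$
So (7) holds with $L=4$. The interpolating function $\tilde f$ is nonnegative, because its value and gradient vanish at $0$.

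Set $a=1/(24T)$, and define on $\mathbb R\times\mathbb R^{T+1}$
$$f(\xi,z)=\tilde f(z)-a\xi,\qquad y^t=(at,z^t).$$
Then $-\nabla f(y^t)=y^{t+1}-y^t$ for $t<T$.

**Step 2: the polytope.** Let $N$ be the number of indices $t<T$ with $\eta_t>4a$. By monotonicity, these are the indices $t<N$. For such $t$, put $q_t=\eta_{t+1}/\eta_t\in[1/2,1]$ and
$$\bar s^t=y^t+\frac{y^{t+1}-y^t}{\eta_t}=\Big(at+\frac a{\eta_t},\ -(1-\eta_t)e_t+q_te_{t+1}\Big).$$
Let $\mathcal C$ be the convex hull of $y^0$, $x^\star=(1,0)$ and $\bar s^0,\dots,\bar s^{N-1}$.

These points have first component in $[0,1]$ and second component of norm at most $\sqrt2$. Hence $D\le3$ and $f^\star=f(x^\star)=-a$. The point $x^0=y^0$ is the only one with first component $0$, so it is a vertex. Also $F_0=\eta_0^2/2+a\le1$.

**Step 3: the trajectory.** Suppose that $x^t=y^t$ with $t<N$. Then $b^t=(a,\ \eta_t(q_te_{t+1}-e_t))$, and
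$$\langle b^t,\bar s^t\rangle\ge\eta_t(1-\eta_t+q_t^2)\ge\eta_t/4>a .$$
Every other listed point has a nonnegative $e_t$ coordinate and a nonpositive $e_{t+1}$ coordinate. Its inner product with $b^t$ is therefore at most $a$. Hence $s^t=\bar s^t$ and $s^t-x^t=b^t/\eta_t$.

By (1), the direction $\tilde d^t$ is a positive multiple of $b^t$. Whether or not the method reverts,
$$x^{t+1}=x^t+\eta_t(s^t-x^t)=y^{t+1}.$$
Moreover, $\operatorname{Gap}(x^t)=\|b^t\|^2/\eta_t\ge\eta_t$. If $\eta_{T-1}>1/(6T)$, then $N=T$, which proves the last assertion.

In general, each of the first $N$ steps increases $\xi$ by $a$. Each later step has length $\eta_t\|s^t-x^t\|\le12a$. Thus $\xi\le12aT=1/2$ at every iterate up to time $T$. Since $\tilde f\ge0$, we obtain $F_t\ge a/2=1/(48T)$. Finally, $LD^2\le36$. $\square$

### B.5 Stable Jamming

*Proof of Theorem 4.8.* Write $\bar b=(5,50,5)$, $A=(5,0,0)$, $B=(-4,-3,0)$ and $Z=(5,-2,19)$. Consider points $x=-hw$, where $w=(\xi,2,z)$ and $h>0$.

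**Step 1: the run of Boost.** We show that, near the base point
$$(h,\xi,z,b)=(0,1,0,\bar b),$$
Boost accepts $A$, $0$ and $B$ in this order and then rejects $Z$.

First compute the quantities of Boost as if these vertices were selected. Round $1$ then adds $\mu w$ to $\psi^1$, where $\mu=h\lambda_1=\langle r^1,w\rangle/\|w\|^2$. So $\lambda_0,\mu,\lambda_2,\lambda_3$ and all the vectors $r^k,\phi^k$ extend continuously to $h=0$. At the base point,
$$\lambda_0=1,\qquad\mu=20,\qquad\lambda_2=2,\qquad\lambda_3=1/130,$$
and the other values are as follows.

| $k$ | $\psi^k$ | $r^k$ | $\langle r^k,A\rangle$ | $\langle r^k,B\rangle$ | $\langle r^k,Z\rangle$ | Value of away direction |
|---|---|---|---|---|---|---|
| 0 | $(0,0,0)$ | $(5,50,5)$ | $25$ | $-170$ | $20$ | none |
| 1 | $(5,0,0)$ | $(0,50,5)$ | $0$ | $-150$ | $-5$ | $0$ |
| 2 | $(25,40,0)$ | $(-20,10,5)$ | $-100$ | $50$ | $-25$ | $100/\sqrt{2225}$ |
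| 3 | $(17,34,0)$ | $(-12,16,5)$ | $-60$ | $0$ | $3$ | $-4\sqrt5$ |

The origin has value $0$ in every round, and $x^0$ has value $\mathcal O(\varepsilon)$. In rounds $0$, $2$ and $3$, the vertices $A$, $B$ and $Z$ win strictly. They still win near the base point when $\varepsilon$ is small.

In round $1$, both $A-x$ and the away direction are exactly orthogonal to $r^1$. The origin gives $\langle r^1,-x\rangle=h\mu\|w\|^2>0$, while $B$ and $Z$ give negative values. The origin also beats $x^0$, because $\langle r^1,x^0\rangle=-\varepsilon\langle r^1,(1,2,\varepsilon)\rangle<0$. So the origin is selected.

At the base point, the alignments of $\psi^1,\psi^2,\psi^3$ with $\bar b$ are
$$\frac5{\sqrt{2550}}=0.099\ldots,\qquad\frac{2125}{\sqrt{2225\cdot2550}}=0.892\ldots,\qquad\frac{105}{\sqrt{12750}}=0.929\ldots$$
Both gains exceed $1/30$. Furthermore, $P_{\psi^3}\bar b=(-16,8,5)$ has inner product $-1$ with $Z$. By Lemma B.2, round $3$ strictly decreases the alignment.

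These inequalities persist near the base point. Hence there is $\omega_0\in\,]0,1[$, independent of $K\ge3$ and $\delta\le1/30$, such that the run is as described whenever $h$, $|\xi-1|$, $|z|$, $\|b-\bar b\|$ and $\varepsilon$ are at most $\omega_0$. For $K=3$, the rejected round is simply omitted.

**Step 2: a convex trap.** For this run,
$$x+\tilde d=\frac{\lambda_0A+\lambda_2B}{\Lambda}=-h^+(\xi^+,2,0),$$
where
$$\frac{h^+}h=\frac{3\lambda_2}{2(\mu+h\lambda_0+h\lambda_2)},\qquad\xi^+-1=\frac{5(\lambda_2-2\lambda_0)}{3\lambda_2}.$$
Both expressions are continuous up to $h=0$, and the first equals $3/20$ at the base point.

On the slice $h=z=0$, $b=\bar b$, direct substitution gives
$$\lambda_0=1,\qquad\mu=\frac{100}{\xi^2+4},\qquad\lambda_2=2-\frac{8(\xi-1)^2}{\xi^2+4}.$$
Thus $\xi^+-1=\mathcal O((\xi-1)^2)$ on this slice. Fix $\omega\in\,]0,\omega_0]$ so small that, on the slice, $|\xi-1|\le\omega$ implies $|\xi^+-1|\le\omega/2$ and $h^+/h\in[1/10,1/5]$.

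By uniform continuity, for all small $\varepsilon$ we have $|\xi^+-1|\le\omega$ and $0<h^+\le h/4$ whenever $\|b-\bar b\|\le\varepsilon$ and $x$ belongs to
$$U=\mathcal C\cap\{-h(\xi,2,z):\ 0<h\le\varepsilon,\ |\xi-1|\le\omega,\ 0\le z\le\varepsilon\}.$$
So $x\in U$ implies $x+\tilde d\in U$. The set $U$ is convex and contains $x^0$. All iterates therefore stay in $U$, for any step sizes in $[0,1]$ and any errors of norm at most $\varepsilon$.

On $U$ we have $f>0$, whereas $f^\star=f(A)=-25$. Hence $F_t>25$. Finally, $F_0=25+\varepsilon(105+5\varepsilon)\le26$ for small $\varepsilon$. $\square$
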